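\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,mathtools,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem*{remarkn}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Exponential Berry-Ess\'een bounds in the Vasicek model]{Exponential Berry-Ess\'een Bounds and Their Price in Efficiency for Fractional Vasicek Model Estimators}
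\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Vasicek model $\dif V_t=k(\mu-V_t)\dif t+\dif G_t$ is observed continuously on $[0,T]$. The Gaussian noise $G$ has known covariance, and $(k,\mu)$ ranges over a compact rectangle with $k>0$. We ask how close the law of an estimator of $k$ can be to $\cN(k,2(1+\ep)k/T)$. For fractional Brownian motion with index in $[1/2,1)$ and small $\ep\ge0$, the smallest uniform Kolmogorov distance $\Delta$ over all estimators satisfies
$\log(1/\Delta)\asymp\log T+T\ep^3\log(1/\ep)$.
Thus the error can be smaller than every power of $T$ exactly when $\ep T^{1/3}\to\infty$, and it can be exponentially small for fixed $\ep>0$. The upper bound holds in total variation, and also for subfractional and bifractional Brownian motion with self-similarity index in $[1/2,1)$. The starting point is a finite-sample result. If $\mu$ is known and the integrated drift lies in the Cameron-Martin space, a stopped likelihood estimator has the same law for every Gaussian noise, up to an explicit error.
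\end{abstract}

\maketitle

\section{Introduction}

The Vasicek model \cite{Vas} describes a quantity, such as a short interest rate, that is pulled back toward a long-run level. Driving it by a general Gaussian process allows its fluctuations to have memory.

\begin{definition}
Let $G$ be a continuous centered Gaussian process with $G_0=0$, not identically zero on $[0,T]$. The Vasicek model driven by $G$ is
\begin{equation}\label{model}
\dif V_t=k(\mu-V_t)\dif t+\dif G_t,\qquad V_0=0,\quad t\in[0,T].
\end{equation}
The covariance of $G$ is known. An estimator is a measurable function of $(V_t)_{t\le T}$ and of an independent auxiliary random variable.
\end{definition}

Chen and Cheng \cite{CC} gave Berry-Ess\'een bounds in this model under the covariance condition of Chen and Zhou \cite{CZ}, which has an index $\beta\in(1/2,1)$. For $\beta<3/4$, their rates for the moment and least squares estimators of $k$ are $T^{-\min\{1/3,(3-4\beta)/2\}}$ and $T^{\beta-3/4}$. For self-similar noise, their rates for $\mu$ are $T^{-\beta/2}$ and $T^{-(1-\beta)/2}$. Their method extends the ratio bound of Kim and Park \cite{KP}. Further ratio bounds are due to Es-Sebaiy and Alazemi \cite{EA} and Es-Sebaiy \cite{Es}, and Douissi \cite{Do} recently obtained Wasserstein bounds for the fractional Vasicek model.

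The resulting rates are powers of $T$, and each belongs to one given estimator. This paper asks for the best bound that \emph{any} estimator can satisfy. We measure variances against $2k/T$, the efficient variance for fractional Brownian motion \cite{KL,BCS}.

Let $\cH_T$ be the Cameron-Martin space of $G$ on $[0,T]$. Write $Jh(t)=\int_0^th(s)\dif s$ and $\iota(t)=t$, and let $B^\beta$ be fractional Brownian motion with index $\beta$. We use two hypotheses.

\begin{hypothesis}\label{h1}
$JG\in\cH_T$ almost surely, and $\mu\iota\in\cH_T$.
\end{hypothesis}

\begin{hypothesis}\label{h2}
$G$ is self-similar with index $\beta\in[1/2,1)$, and there is $C_G\ge1$ such that every step function $f$ on $[0,\infty)$ satisfies
\[
C_G^{-1}\Var\int f\dif B^\beta\le\Var\int f\dif G\le C_G\Var\int f\dif B^\beta .
\]
\end{hypothesis}

\begin{remarkn}
Hypothesis \ref{h1} is the usual condition for a Girsanov likelihood, and it follows from Hypothesis \ref{h2}. Fractional, subfractional and bifractional Brownian motion with index $\beta\in[1/2,1)$ satisfy Hypothesis \ref{h2} (Lemma \ref{examples}). These are the three examples of \cite{CC}. We do not claim to cover every noise allowed in \cite{CZ}.
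\end{remarkn}

Fix $\Theta=[k_1,k_2]\times[-\mu_0,\mu_0]$ with $0<k_1<k_2$ and $\mu_0\ge0$. The positive constants $c,C,\ep_0$ depend only on $\Theta$ and the noise, and $Z$ is a standard Normal variable. Put
\[
\lambda_T(\ep)=\log T+T\ep^3\log(1/\ep),\qquad \lambda_T(0)=\log T .
\]
Our main result is the following.

\begin{theorem}\label{main}
Assume Hypothesis \ref{h2}. When $T$ is large enough and $0\le\ep\le\ep_0$, there is an estimator $\tilde k$ such that
\begin{equation}\label{upper}
\sup_{(k,\mu)\in\Theta}\dTV\Bigl(\sqrt{\tfrac{T}{2(1+\ep)k}}\,(\tilde k-k),\,Z\Bigr)\le e^{-c\lambda_T(\ep)}.
\end{equation}
If $G=B^\beta$, then in the same range every estimator $\tilde k$ satisfies
\begin{equation}\label{lower}
\sup_{(k,\mu)\in\Theta}\dK\Bigl(\sqrt{\tfrac{T}{2(1+\ep)k}}\,(\tilde k-k),\,Z\Bigr)\ge e^{-C\lambda_T(\ep)}.
\end{equation}
\end{theorem}

The choice $\ep=1/\log T$ gives limiting variance $2k$ and error at most $\exp(-cT/\log^3T)$, with no restriction at $\beta=3/4$. For fractional Brownian motion, an error below every power of $T$ is possible if and only if $\ep T^{1/3}\to\infty$. The constants in the two exponents are not matched.

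The proof passes through one explicit family of laws. For $a,k>0$, let $\cL_{a,k}$ be the reciprocal inverse Gaussian law with density
\begin{equation}\label{density}
p_k(x)=\sqrt{\frac{a}{2\pi x}}\exp\Bigl(-\frac{a(x-k)^2}{2x}\Bigr),\qquad x>0 .
\end{equation}

\begin{theorem}\label{known}
Assume Hypothesis \ref{h1}, and let $\mu$ be known. For each $a>0$ there is an estimator $\tilde k$ with the following property. For $k>0$ put
\[
\sigma_+^2=\Var\int_0^Te^{-k(T-s)}\dif G_s,\quad
\sigma_-^2=\Var\int_0^Te^{-ks}\dif G_s,\quad
\rho=\frac{\sigma_+}{\sigma_-}\,e^{-k(T-2a)} .
\]
Whenever $\rho\le1$,
\begin{equation}\label{universal}
\dTV(\tilde k,\cL_{a,k})\le\rho\bigl(1+2\sqrt{\log(1/\rho)}\bigr).
\end{equation}
Moreover $\sigma_+=\sigma_-$ if $G$ has stationary increments, and $\sigma_+\le C_G\sigma_-$ under Hypothesis \ref{h2}.
\end{theorem}

Next we treat an unknown mean. Put $R_T=\|\iota\|_{\cH_T}^2$, so that $k^2R_T$ is the Fisher information for $\mu$ when $k$ is known.

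\begin{theorem}\label{unknown}
Assume Hypothesis \ref{h2}, and let $T$ be large enough. If $C\sqrt{\log T/T}\le\ep\le\ep_0$ and $a=(1-\ep)T/2$, there is an estimator $\tilde k$ such that
\begin{equation}\label{unknownk}
\sup_{\Theta}\dTV(\tilde k,\cL_{a,k})\le e^{-c\ep^2T}.
\end{equation}
If $\beta>1/2$ and $T^{1/2-\beta}\le\ep\le\ep_0$, there are estimators $\check k,\tilde\mu$ and known numbers $v_1,v_2>0$ with $v_1+\mu_0^2v_2\le(1+C\ep)/R_T$ such that
\begin{equation}\label{unknownmu}
\sup_{\Theta}\dTV\Bigl(\frac{\check k(\tilde\mu-\mu)}{\sqrt{v_1+\mu^2v_2}},\,Z\Bigr)\le e^{-c\ep^2T}.
\end{equation}
\end{theorem}

By Lemma \ref{passage}, the Wald interval $\tilde k\pm z(\tilde k/a)^{1/2}$ has its nominal coverage up to the right side of \eqref{universal} or \eqref{unknownk}. Formula \eqref{unknownmu} gives the same accuracy to a Fieller confidence set for $\mu$.

The closest exact results come from sequential analysis. Stopping at a prescribed amount of information gives an exactly Normal estimator; see Novikov \cite{No} and, for fractional noise, Prakasa Rao \cite{PR}. Stopping rules that produce exact exponential families are treated in \cite{St,KS}. We borrow this idea, but must finish by the fixed time $T$ with almost no loss, for all $k$ at once. The correction in Section \ref{secmean} adapts the online decorrelation of Deshpande, Mackey, Syrgkanis and Taddy \cite{DM}. Section \ref{secupper} starts from a signed kernel, as Lou, Bresler and Pananjady \cite{LBP} do for other models. The obstruction in Section \ref{seclower} is a quantitative form of the one in Marcinkiewicz's theorem \cite{Ma}.

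\section{Preliminary}

The first lemma is classical. Its statement about $|S|$ is due to Shuster \cite{Sh}.

\begin{lemma}\label{passage}
Let $\tau$ be the first time at which a Brownian motion with drift $k>0$ reaches $a$. Then $x=a/\tau$ has law $\cL_{a,k}$, and
\begin{equation}\label{mgf}
\E e^{\lambda x}=\omega^{-1}e^{ak(1-\omega)},\qquad \omega=\sqrt{1-2\lambda/a},\quad\re\lambda<a/2 .
\end{equation}
If $S=\sqrt{a/x}\,(x-k)$, then $|S|$ has the law of $|Z|$.
\end{lemma}

\begin{proof}
The density of $\tau$ is $a(2\pi t^3)^{-1/2}e^{-(a-kt)^2/2t}$. This gives \eqref{density}, and \eqref{mgf} follows by completing the square. The density of $S$ is $\varphi(z)\bigl(1+z/\sqrt{z^2+4ak}\bigr)$, where $\varphi$ is the Normal density, and its even part is $\varphi$.
\end{proof}

For fixed $\mu$, let $\Pro_k$ be the law of the solution of \eqref{model}. Negative values of $k$ will be needed.

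\begin{lemma}\label{likelihood}
Assume Hypothesis \ref{h1}. The laws $\Pro_k$, $k\in\R$, are equivalent. After an independent randomization, there is a continuous $\Pro_0$-martingale $(Y_u)_{u\le T}$, with $Y_0=0$ and not depending on $k$, such that
\begin{equation}\label{lr}
\frac{\dif\Pro_k}{\dif\Pro_0}=\exp\Bigl(kY_T-\frac{k^2}{2}\langle Y\rangle_T\Bigr),\qquad
\langle Y\rangle_T=\|\mu\iota-JV\|_{\cH_T}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $JG$ is a Gaussian element of $\cH_T$, the operator $J$ is Hilbert-Schmidt on $\cH_T$ \cite[Section 3.7]{Bo}. It has no nonzero complex eigenvalue. Hence it is quasinilpotent, and the Carleman-Fredholm determinant $\det_2(I+kJ)$ equals $1$. Put $q=\mu\iota-JV$, so that $G=V-kq$. Ramer's formula \cite{Ra}, \cite[Chapter 6]{Bo} gives the density
\[
\frac{\dif\Pro_k}{\dif\Pro_0}={\det}_2(I+kJ)\exp\bigl(k\delta(q)-k^2\|q\|^2/2\bigr),
\]
where $\delta$ is the divergence operator under $\Pro_0$.

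Take a maximal chain of closed $J^*$-invariant subspaces. By Ringrose's theorem \cite{Ri}, its gaps are one-dimensional and $J^*$ induces zero on each gap. This also holds over $\R$, because a real compact quasinilpotent operator in dimension at least two has a nontrivial invariant subspace.

As in \cite{GK}, replace each gap $\R e$ by a copy of $L^2(0,1)$ in which $e$ is the constant $1$, and fill the gap with the subspaces $L^2(0,v)$. Extend $J$ by zero, and extend the isonormal process by independent Gaussian variables. We obtain a continuous increasing family of projections $(\Pi_u)_{u\le T}$, from $0$ to $I$, with $\Pi_uJ=\Pi_uJ\Pi_u$.

By the spectral theorem, $\Pi_u$ is multiplication by $1_{[0,u]}$ on a sum of spaces $L^2([0,T],m_n)$ with nonatomic $m_n$. So the isonormal process consists of Wiener integrals against independent continuous Gaussian martingales. The relation $\Pi_uJ=\Pi_uJ\Pi_u$ says that $q$ is adapted. Therefore $Y_u=\delta(\Pi_uq)$ is an It\^o integral with bracket $\|\Pi_uq\|^2$.
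\end{proof}

Under $\Pro_k$ and $\Pro_{-k}$, the variable $V_T$ is Gaussian with standard deviations $\sigma_+$ and $e^{kT}\sigma_-$. Both are positive. Otherwise, by equivalence, $\int_0^Te^{ks}\dif G_s$ would vanish for every $k$, and $G$ would be zero.

\begin{lemma}\label{examples}
Subfractional and bifractional Brownian motion with self-similarity index $\beta\in[1/2,1)$ satisfy Hypothesis \ref{h2}.
\end{lemma}

\begin{proof}
It suffices to show that the spectral density of the stationary process $e^{-\beta u}G(e^u)$ is comparable to the one for $B^\beta$. Up to a constant,
\[
B^\beta_t=\int_0^\infty\xi^{-\beta-1/2}\bigl[(1-\cos t\xi)\dif W^1_\xi+\sin t\xi\dif W^2_\xi\bigr],
\]
and subfractional Brownian motion is a multiple of the first term. By Mellin transformation, the two spectral densities are multiples of
\[
|\Gamma(-\beta+i\lambda)|^2\cosh\pi\lambda
\quad\text{and}\quad
|\Gamma(-\beta+i\lambda)|^2(\cosh\pi\lambda+\cos\pi\beta).
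\]
Both are comparable to $(1+|\lambda|)^{-1-2\beta}$.

Bifractional Brownian motion has covariance $2^{-K}(\Sigma^K-|t-s|^{2HK})$, where $\Sigma=t^{2H}+s^{2H}$, $H,K\in(0,1)$ and $\beta=HK$. Its stationary covariance is $2^{1-K}$ times that of $B^\beta$, plus the Schwartz function $2^{-K}[(2\cosh Hu)^K-2\cosh\beta u]$. So its spectral density is continuous and has the right order at infinity.

It remains to prove positivity. Let $R_H$ be the covariance of $B^H$. The binomial series writes the covariance as $\sum_{n\ge1}c_nR_H^n\Sigma^{K-n}$ with $c_n>0$, and each term is positive definite. The spectral density of the first term is the convolution of the positive density of $B^H$ with a nonzero positive measure. It is therefore positive everywhere.
\end{proof}

In the rest of this section we assume Hypothesis \ref{h2} and put $\nu=\beta-1/2$. The processes $G$ and $B^\beta$ have the same spaces $\cH_t$, with norms equivalent uniformly in $t$. Like $B^\beta$, the process $G$ is purely nondeterministic. The Wold-Karhunen representation of $e^{-\beta u}G(e^u)$ then gives a standard Brownian motion $W$ that spans the same Gaussian space as $G$ on every $[0,t]$. Let $\cF_t$ be its filtration and $\cU:\cH_T\to L^2[0,T]$ the associated unitary map. Restriction to $[0,t]$ corresponds under $\cU$ to multiplication by $1_{[0,t]}$.

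We use two known facts about $B^\beta$.
\begin{itemize}
\item[(F1)] Up to a constant factor in the norm, $\cH_T$ is the space of restrictions of functions $h$ on $\R$ with $h(0)=0$ and $\int|\widehat{h'}(\xi)|^2|\xi|^{2\nu}\dif\xi<\infty$, with the quotient norm. Multiplication of $h'$ by $1_{[0,\infty)}$ is bounded, since the Hilbert transform is bounded on $L^2(|\xi|^{2\nu}\dif\xi)$.
\item[(F2)] The operator $\cU J\cU^{-1}$ has kernel $\frac12[(t/s)^\nu+(s/t)^\nu]1_{s<t}$. This is the formula of Kleptsyna and Le Breton \cite{KL}, also stated in \cite[Section 1]{BCS}, written for a standard Brownian motion. It is trivial when $\nu=0$.
\end{itemize}
Thus $\iota\in\cH_T$ and $J$ is Hilbert-Schmidt. Both properties survive an equivalent change of norm, so Hypothesis \ref{h1} holds.

Put $r=\cU\iota$ and $Q=\cU JV$. By self-similarity, $\int_0^tr^2=R_t=R_1t^{2-2\beta}$. Let $\Xi$ be the same linear functional of $V$ as $W$ is of $G$. Then $Q$ and $\Xi$ are observed and adapted. Define
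\[
A_k=J(I+kJ)^{-1},\qquad g_k(t)=(1-e^{-kt})/k .
\]
Equation \eqref{model} gives
\begin{equation}\label{innovation}
\dif\Xi_t=k(\mu r_t-Q_t)\dif t+\dif W_t,\qquad Q=\mu r+X,\qquad X=\cU(A_kG-\mu g_k).
\end{equation}
In Lemma \ref{likelihood} we can now take $Y_t=\int_0^t(\mu r-Q)\dif\Xi$, with no randomization.

\begin{lemma}\label{structure}
Let $I(t,k)=\E\|A_kG\|^2_{\cH_t}$. The following hold uniformly in $T$ and $k\in[k_1,k_2]$.
\begin{enumerate}
\item[(i)] $\|A_k\|\le C/k$ as an operator on $\cH_T$, in fact for all $k>0$, and $\|g_k\|_{\cH_T}\le C$.
\item[(ii)] If $G=B^\beta$, $\mu=0$ and $t\ge1$, then $Y_t\le(t+S_t^2)/2$, where $S_t$ is centered Gaussian with variance at most $C$.
\item[(iii)] $I(T,k)\ge T/(2k)-C$, and $I(j+1,k)-I(j,k)\le C$ for integers $j\ge0$.
\item[(iv)] For each integer $0\le j\le T-1$ there is a unit vector $\psi_j\in L^2[j,j+1]$, orthogonal to $r$, with $\Var(\langle X,\psi_j\rangle\mid\cF_j)\ge c$.
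\end{enumerate}
\end{lemma}

\begin{proof}
(i) The derivative of $A_kh$ is the convolution of $h'1_{[0,\infty)}$ with $g_k'1_{[0,\infty)}$. The latter has Fourier transform $1/(k+i\xi)$. Apply (F1).

(ii) Put $\xi^\pm_t=\int_0^ts^{\pm\nu}\dif\Xi_s$ and $S_t=\frac12(t^\nu\xi^-_t-t^{-\nu}\xi^+_t)$. By (F2), $Q_t=\frac12(t^\nu\xi^-_t+t^{-\nu}\xi^+_t)$. It\^o's formula gives
\[
Y_t=\tfrac12(t-\xi_t^+\xi_t^-)=\tfrac12(t-Q_t^2+S_t^2),\qquad S_t=S_1+\nu\int_1^t\frac{Q_s}{s}\dif s .
\]
By (i), $\Var\langle Q,f\rangle\le C\|f\|^2$. Since $s^{\pm\nu}\in L^2[0,1]$ and $1/s\in L^2[1,\infty)$, the variance of $S_t$ is bounded.

(iii) Take $\mu=0$. By \eqref{lr} and Girsanov's theorem, $\E_kY_T=kI(T,k)$, and the relative entropy of $\Pro_k$ with respect to $\Pro_{-k}$ is $2k^2I(T,k)$. It dominates the relative entropy of the two laws of $V_T$, which is at least $kT+\log(\sigma_-/\sigma_+)-1/2$. Time reversal gives $\sigma_+=\sigma_-$ for any noise with stationary increments. Hence $\sigma_+\le C_G\sigma_-$ under Hypothesis \ref{h2}, and the lower bound follows.

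For $B^\beta$, part (ii) gives $I(t,k)\le Ct$ when $t\ge1$. As $I(t,k)$ is a squared Hilbert-Schmidt norm, the same bound holds for $G$. For $b\ge1$, self-similarity gives $I(bt,k)=b^2I(t,bk)$, and the resolvent identity gives $A_{bk}=(I-(b-1)kA_{bk})A_k$. Taking $b=1+1/j$ and using (i), we get $I(j+1,k)\le(1+C/j)I(j,k)$ for $j\ge1$. This proves the second bound.

(iv) Let $D_j$ be the compression of $\cU A_k\cU^{-1}$ to $L^2[j,j+1]$. The conditional variance of $\langle X,\psi\rangle$ is $\|D_j^*\psi\|^2$. Let $f$ range over the unit sphere of a fixed two-dimensional subspace of $C_c^\infty(0,1)$, and put $f_j=f(\cdot-j)$. By (F1), $\|f_j\|_{\cH_{j+1}}\le C$. Since $|h(t)-h(j)|\le C\|h\|_{\cH_{j+1}}$ on $[j,j+1]$,
\[
\|A_kf_j\|_{\cH_{j+1}}\ge c\sup_{[0,1]}|A_kf|\ge c .
\]
So the second singular value of $D_j$ is at least $c$. Hence $\|D_j^*\psi\|\ge c\|\psi\|$ on some plane, and that plane contains a unit vector orthogonal to $r$.
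\end{proof}

\section{The law of the stopped likelihood estimator}

Let $Y$ be the martingale of Lemma \ref{likelihood}. Define
\begin{equation}\label{estimator}
T_a=\inf\{u\le T:Y_u=a\},\qquad \tilde k=a/\langle Y\rangle_{T_a},
\end{equation}
with $\tilde k=1$ if $Y$ does not reach $a$. For Brownian noise and $\mu=0$, one stops when $t-V_t^2=2a$ and divides $a$ by $\int_0^tV_s^2\dif s$. To show that the level is reached in time, we compare the model with its explosive counterpart.

\begin{proof}[Proof of Theorem \ref{known}]
Under $\Pro_k$, the process $Y-k\langle Y\rangle$ is a continuous local martingale with bracket $\langle Y\rangle$. By the Dambis-Dubins-Schwarz theorem, $Y$ is a Brownian motion with drift $k$, run on the clock $\langle Y\rangle$. If $Y$ reaches $a$, then $\langle Y\rangle_{T_a}$ is the passage time of this motion. Lemma \ref{passage} gives
\[
\dTV(\tilde k,\cL_{a,k})\le\Pro_k(Y_T<a).
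\]
By \eqref{lr}, $\dif\Pro_k/\dif\Pro_{-k}=e^{2kY_T}$. Therefore
\[
\Pro_k(Y_T<a,\ V_T\in\dif v)\le e^{2ka}\,\Pro_{-k}(V_T\in\dif v)\le\frac{\rho\dif v}{\sqrt{2\pi}\,\sigma_+}.
\]
The left side is also at most $\Pro_k(V_T\in\dif v)$. Standardize $v$ and put $z_0=\sqrt{2\log(1/\rho)}$. Then
\[
\Pro_k(Y_T<a)\le\int_\R\frac{\min(e^{-z^2/2},\rho)}{\sqrt{2\pi}}\dif z\le\frac{2z_0\rho}{\sqrt{2\pi}}+e^{-z_0^2/2},
\]
which proves \eqref{universal}. The comparisons of $\sigma_\pm$ were obtained in the proof of Lemma \ref{structure}(iii).
\end{proof}

\section{Estimators with unknown mean}\label{secmean}

Assume Hypothesis \ref{h2}, and let $\ep$ be small with $\ep^2T\ge\log T$. We may suppose that $T$ is an integer, since the loss from using $\lfloor T\rfloor$ is absorbed by the terms of order $\ep T$ below.

Normalize $r$ by a positive constant to get $\bar r$ with $|\bar r_t|=(T/t)^\nu$, and write $\mu r=\bar\mu\bar r$. Then $|\bar\mu|\le CT^{-\nu}$ and $\|\bar r\|^2=T/(2-2\beta)$. For an adapted weight $w$, formula \eqref{innovation} reads
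\begin{equation}\label{weighted}
\int w\dif\Xi=k\bar\mu\int w\bar r-k\int wQ+\int w\dif W .
\end{equation}
We shall choose $w$ so that the two Lebesgue integrals take prescribed values, up to an exponentially small error. For $t\ge1$ put
\[
e_t=\bar r_t\frac{\int_0^tX\bar r}{\int_0^t\bar r^2},\qquad
\tilde Q_t=Q_t-\bar r_t\frac{\int_0^tQ\bar r}{\int_0^t\bar r^2}=X_t-e_t .
\]
The process $\tilde Q$ is observed.

\begin{lemma}\label{good}
There is an event $\cA$ with $\Pro(\cA^c)\le CT^2e^{-c\ep^2T}$ on which the following hold for all $1\le s\le t\le T$:
\begin{gather}
\int_1^T\tilde Q^2\ge\frac{T}{2k}-C\ep T,\qquad
\int_s^t(X^2+\tilde Q^2)\le C(t-s+\ep^2T),\label{mass}\\
\Bigl|\int_0^tX\bar r\Bigr|+\Bigl|\int_s^t\tilde Q\bar r\Bigr|+\Bigl|\int_s^t\tilde Q(Q-\tilde Q)\Bigr|\le C\ep T.\label{cross}
\end{gather}
Moreover, on $\cA$, in every run of at least $\ep T$ consecutive intervals $[j,j+1]$, at least half satisfy $|\langle Q,\psi_j\rangle|\ge c$.
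\end{lemma}

\begin{proof}
By Lemma \ref{structure}(i), $X$ is a Gaussian element of $L^2[0,T]$ whose mean and covariance operator have norms at most $C$. By Hardy's inequality, the map $X\mapsto e$ has norm at most $2$. Also $\E\|e\|^2\le C\int_1^T\dif R_t/R_t\le C\log T$.

Apply Gaussian concentration, with deviation $\ep\sqrt T$, to $\|X1_{[i,j]}\|$, $\|e\|$ and $T^{-1/2}\int_0^jX\bar r$, for all integers $i<j\le T$. With Lemma \ref{structure}(iii), this gives outside an event of the stated probability
\begin{gather*}
\|X\|^2\ge\frac T{2k}-C\ep T,\qquad\int_i^jX^2\le C(j-i+\ep^2T),\\
\|e\|\le C\ep\sqrt T,\qquad\Bigl|\int_0^jX\bar r\Bigr|\le C\ep T .
\end{gather*}
Since $Q-\tilde Q=\bar\mu\bar r+e$, the Cauchy-Schwarz inequality now gives \eqref{mass} and \eqref{cross}, including at noninteger times.

Finally, $\langle Q,\psi_j\rangle=\langle X,\psi_j\rangle$ is $\cF_{j+1}$-measurable. By Lemma \ref{structure}(iv), for small $c$ we have $\Pro(|\langle Q,\psi_j\rangle|<c\mid\cF_j)\le1/16$. A run of length $\ell$ thus has more than $\ell/2$ failures with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$. Sum over the runs.
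\end{proof}

Put $\phi_t=(\bar r_t,Q_t)\in\R^2$. Given a time $t_0$ and a target $x\in\R^2$, define the \emph{correction weight} by
\begin{equation}\label{ode}
w_t=\frac{\phi_t\cdot x_t}{1\vee|x_t|},\qquad\dot x_t=-w_t\phi_t,\qquad x_{t_0}=x .
\end{equation}
This equation has a unique adapted solution, and $\int_{t_0}^tw\phi=x-x_t$.

\begin{lemma}\label{steer}
We always have $\int w^2\le|x|$. Given $c_0,C_0>0$, there is $D\ge1$ with the following property. Let $\ell=\lceil D\ep T\rceil$. On $\cA$, for every integer $t_0\in[c_0T,T-\ell]$ and every $|x|\le C_0\ep T$, we have $|x_{t_0+\ell}|\le e^{-\ep T}$.
\end{lemma}

\begin{proof}
Let $\mathcal E(x)=|x|^2/2$ for $|x|\le1$, and $\mathcal E(x)=|x|-1/2$ otherwise. Then $\frac{\dif}{\dif t}\mathcal E(x_t)=-w_t^2$. This proves the first claim and shows that $|x_t|$ is nonincreasing.

By \eqref{mass}, $\int_{t_0}^{t_0+\ell}|\phi|^2\le M\ell/4$, with $M$ independent of $D$. So at least $\ell/4$ of the unit intervals satisfy both $\int_j^{j+1}|\phi|^2\le M$ and $|\langle Q,\psi_j\rangle|\ge c$. On such an interval the Gram matrix of $\phi$ has determinant at least $c^2$, because $|\bar r|\ge1$ and $\psi_j\perp\bar r$. Its smallest eigenvalue is therefore at least $c^2/M$.

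Use the norm of $L^2[j,j+1]$. We have $|x_t-x_j|\le\sqrt M\|w\|$, and hence
\[
cM^{-1/2}|x_j|\le\|\phi\cdot x_j\|\le\bigl((1\vee|x_j|)+M\bigr)\|w\| .
\]
Thus each such interval lowers $\mathcal E$ by at least $c'(1\wedge\mathcal E)$. After $O(\ep T)$ of them $\mathcal E\le1$, and after $O(\ep T)$ more $\mathcal E\le e^{-2\ep T}/2$. Choose $D$ large.
\end{proof}

\begin{proof}[Proof of formula \eqref{unknownk}]
\emph{One stage.} A stage begins at an integer stopping time $t_0\ge1$, with an $\cF_{t_0}$-measurable number $s\in[T/(8k_2),T/(2k_1)]$. Use $w=-(1-D_1\ep)\tilde Q$ until the time $t_1$ at which $(1-D_1\ep)\int_{t_0}^{t_1}\tilde Q^2=s$. Put
\[
x=(0,-s)-\int_{t_0}^{t_1}w\phi=(1-D_1\ep)\int_{t_0}^{t_1}\tilde Q\,(\bar r,\ Q-\tilde Q).
\]
By \eqref{cross}, $|x|\le C_0\ep T$ on $\cA$, with $C_0$ independent of $D_1$. From time $\lceil t_1\rceil$, run \eqref{ode} with target $x$ for $\ell$ units of time. Elsewhere $w=0$. If $|x|>C_0\ep T$, or if time $T$ is reached, all later weights are set to zero.

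Take $D_1=8k_2(C_0+1)$. Then on every path
\[
\|w\|^2\le(1-D_1\ep)s+C_0\ep T\le s-1 .
\]
With an independent standard Normal variable $N$, put
\[
\xi=\int w\dif\Xi+\sqrt{s-\|w\|^2}\,N,\qquad
\xi^*=ks+\int w\dif W+\sqrt{s-\|w\|^2}\,N .
\]
The martingale $\exp(i\lambda\int w\dif W+\lambda^2\int w^2/2)$ is bounded. Hence, given everything before $t_0$, the variable $\xi^*$ has law $\cN(ks,s)$. On $\cA$, if the stage is completed and $t_1\ge c_0T$, then \eqref{weighted} and Lemma \ref{steer} give $|\xi-\xi^*|\le Ce^{-\ep T}$.

\emph{Two stages.} Start the first stage at time $1$, with $s_1=T/(8k_2)$ and weight $w_1$. Let $\hat k$ be the point of $[k_1,k_2]$ nearest to $s_1^{-1}\int w_1\dif\Xi$. Start the second stage when the first ends, with
\[
s_2=(1-D_2\ep)T/(2\hat k)-s_1 .
\]
Let $\cA'=\cA\cap\{|\int w_1\dif W|\le\ep s_1\}$. The added condition fails with probability at most $2e^{-\ep^2s_1/2}$.

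On $\cA'$, formula \eqref{mass} shows that the first stage has $t_1\ge c_0T$ for a fixed $c_0>0$. This determines $D$ and $\ell$. If two intervals of length $\ell+1$ are removed from $[1,T]$, the integral of $\tilde Q^2$ over the rest is still at least $T/(2k)-CD\ep T$. So the first stage is completed, and $|\hat k-k|\le2\ep$. The two stages together require
\[
\frac{s_1+s_2}{1-D_1\ep}\le\frac{T}{2k}(1-D_2\ep+C\ep)
\]
of this integral, with $C$ independent of $D_2$. For large $D_2$, the second stage is also completed by time $T$.

Given the path, the output pairs $(\xi_1,\xi_2)$ and $(\xi_1^*,\xi_2^*)$ are Gaussian with a common covariance matrix that dominates the identity. On $\cA'$ their means differ by at most $Ce^{-\ep T}$. Therefore
\begin{equation}\label{ideal}
\dTV\bigl((s_2,\xi_1,\xi_2),(s_2,\xi_1^*,\xi_2^*)\bigr)\le CT^2e^{-c\ep^2T}.
\end{equation}

\emph{The estimator.} Join the values $0,\xi_1,\xi_1+\xi_2$ at times $0,s_1,s_1+s_2$ by independent Brownian bridges. Let $\tilde k$ be $a$ divided by the first time at which this path reaches $a$, with $\tilde k=1$ if there is no such time.

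With $\xi_i^*$ in place of $\xi_i$, the path is an initial segment of a Brownian motion with drift $k$. On $\cA'$ its length is at least $s_*=(1-C\ep)T/(2k)$. If $a\le(1-D_3\ep)T/2$ with $D_3$ large, this motion lies below $a$ at time $s_*$ with probability at most $e^{-c\ep^2T}$. By Lemma \ref{passage} and \eqref{ideal},
\[
\dTV(\tilde k,\cL_{a,k})\le CT^2e^{-c\ep^2T}.
\]
Replace $\ep$ by $\ep/D_3$, and absorb $CT^2$ using $\ep^2T\ge C\log T$.
\end{proof}

\begin{proof}[Proof of formula \eqref{unknownmu}]
Now $|\bar\mu|\le C\ep$. By \eqref{cross}, on $\cA$ we have $|\int_0^t\bar rQ|\le C_0\ep T$ for $1\le t\le T$, with $C_0\ge1$. Take $\ell$ from Lemma \ref{steer} with $c_0=1/2$, and put $s=\int_0^{T-\ell}\bar r^2$.

On $[0,T-\ell]$ let $w_1=\bar r$ and $w_2=0$. On $[T-\ell,T]$ let $w_1,w_2$ be the correction weights for the targets
\[
\Bigl(0,-\int_0^{T-\ell}\bar rQ\Bigr)\qquad\text{and}\qquad(0,-\ep T).
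\]
Omit the first correction if its target has norm greater than $C_0\ep T$. The Gram matrix of $(w_1,w_2)$ is then at most $\Sigma-I$, where
\[
\Sigma=\operatorname{diag}(s+2C_0\ep T+1,\ 2\ep T+1).
\]
Add to $(\int w_1\dif\Xi,\int w_2\dif\Xi)$ a conditionally centered Gaussian vector whose covariance is $\Sigma$ minus this Gram matrix. As in \eqref{ideal}, the result is within $e^{-c\ep^2T}$ of $\cN((k\bar\mu s,k\ep T),\Sigma)$ in total variation.

Rescale the coordinates by known constants. We obtain $(\check\alpha,\check k)$, equally close to $\cN(k\mu,v_1)\otimes\cN(k,v_2)$. Since $s\ge(1-C\ep)\|\bar r\|^2$ and $\ep^2\ge T^{1-2\beta}$,
\[
v_1\le\frac{1+C\ep}{R_T},\qquad v_2\le\frac3{\ep T}\le\frac{C\ep}{R_T}.
\]
Put $\tilde\mu=\check\alpha/\check k$. Then $\check k(\tilde\mu-\mu)=\check\alpha-\mu\check k$, and \eqref{unknownmu} follows.
\end{proof}

\section{Berry-Ess\'een upper bounds}\label{secupper}

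It remains to turn $\cL_{a,k}$ into a Normal law without knowing $k$.

\begin{proposition}\label{kernel}
There are $n_0,\ep_0,c>0$ with the following property. If $0<\ep\le\ep_0$ and $n=a\ep^3\ge n_0$, one Markov kernel maps $\cL_{a,k}$ to within $\ep^{cn}$ of $\cN(k,(1+\ep)k/a)$ in total variation, for all $k\in[k_1,k_2]$.
\end{proposition}

\begin{proof}
\emph{Step 1: an exact signed kernel.} Put $\delta=\sqrt{\ep/a}$ and $\psi(z)=z/\delta+(1+\ep)z^2/(2\ep)$. Then
\begin{gather*}
\frac{\psi(z)}a=\frac{\ep z}{\sqrt n}+\frac{(1+\ep)\ep^2z^2}{2n},\\
P(z):=\psi-\frac{\psi^2}{2a}-\frac z\delta=\frac{z^2}2-\frac{(1+\ep)z^3}{2\sqrt n}-\frac{(1+\ep)^2\ep z^4}{8n}.
\end{gather*}
For $x>0$ define the real function
\begin{equation}\label{kappa}
\kappa_x(v)=\frac1{2\pi i}\int_{i\R}\Bigl(1-\frac{\psi(z)}a\Bigr)e^{xP(z)-zv}\dif z .
\end{equation}
Its integral is $1$. Bounding its Fourier transform in $H^1(\R)$ gives $\|\kappa_x\|_1\le C(x+1/x)^3$.

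For imaginary $z$, apply \eqref{mgf} with $\lambda=\psi-\psi^2/(2a)$. Here $\re\lambda\le0$ and $\omega=1-\psi/a$. We get
\[
\iint p_k(x)\kappa_x(v)e^{z(x+\delta v)/\delta}\dif v\dif x=e^{k\psi(z)} .
\]
Thus the image of $p_k(x)\kappa_x(v)\dif x\dif v$ under $(x,v)\mapsto x+\delta v$ is exactly $\cN(k,(1+\ep)k/a)$.

\emph{Step 2: tails and positivity.} Let $K=[k_1/2,2k_2]$ and $\Omega=\{x\in\mathbb C:\re x\in K,\ |\im x|\le\ep\}$. For real $|\sigma|\le c\sqrt n$ we have $1/2\le P''(\sigma)\le2$ and $|P'''(\sigma)|\le C/\sqrt n$. Also
\begin{equation}\label{taylor}
P(\sigma+it)=P(\sigma)+iP'(\sigma)t-\frac{P''(\sigma)t^2}2-\frac{iP'''(\sigma)t^3}6-\frac{(1+\ep)^2\ep t^4}{8n}.
\end{equation}
Since $\ep|t|^3/\sqrt n\le\sqrt\ep\,(t^2+\ep t^4/n)$, it follows for small $\ep$ that
\[
\re\bigl(xP(\sigma+it)\bigr)\le C\sigma^2-ct^2,\qquad x\in\Omega .
\]
So \eqref{kappa} is holomorphic in $x$ on $\Omega$. Moving the contour to $\re z=\sigma$ gives $|\kappa_x(v)|\le Ce^{C\sigma^2-\sigma v}$.

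For real $x\in K$ and $|v|\le c_1\sqrt n$, with $c_1$ small, choose $\sigma$ with $xP'(\sigma)=v$. Then $|\sigma|\le C|v|$ and $|\psi(\sigma+it)|/a\le C\ep(1+t^2)$. Formula \eqref{taylor} gives, for small $\ep$ and large $n$,
\begin{equation}\label{positive}
\kappa_x(v)=e^{xP(\sigma)-\sigma v}\Bigl[\bigl(2\pi xP''(\sigma)\bigr)^{-1/2}+O(\ep+n^{-1/2})\Bigr]\ge ce^{-Cv^2}.
\end{equation}
Let $t_x(v)=\kappa_x(v)1_{|v|>c_1\sqrt n}$. Taking $\sigma=\pm2c_2\sqrt n$ with $c_2$ small gives
\begin{equation}\label{tail}
|t_x(v)|\le Ce^{-c_2\sqrt n|v|},\qquad x\in\Omega .
\end{equation}

\emph{Step 3: removing the tails while keeping moments.} Let $m=\lfloor c_3n\rfloor$, with $c_3$ small. Let $\pi_x$ vanish outside $[-\sqrt m,\sqrt m]$. On that interval put
\[
\pi_x(v)=\sum_{j<m}\frac{2j+1}{2\sqrt m}\,\mathsf P_j\Bigl(\frac v{\sqrt m}\Bigr)\int\mathsf P_j\Bigl(\frac u{\sqrt m}\Bigr)t_x(u)\dif u,
\]
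where $\mathsf P_j$ are the Legendre polynomials. Then $\pi_x$ and $t_x$ have the same moments of order less than $m$. For $|u|\ge\sqrt m$ and $j<m$,
\[
|\mathsf P_j(u/\sqrt m)|\le(2|u|/\sqrt m)^m\le e^{2\sqrt m|u|}.
\]
So \eqref{tail} gives $|\pi_x|\le Cm^2e^{-c_1c_2n/2}$ on $\Omega$. For real $x\in K$, \eqref{positive} gives $\kappa_x\ge ce^{-Cm}$ on $[-\sqrt m,\sqrt m]$.

Put $E_x=\pi_x-t_x$. For small $c_3$ and large $n_0$, the function $\kappa_x+E_x$ is therefore a probability density for $x\in K$. Moreover $E_x$ is holomorphic in $x$, and
\begin{equation}\label{error}
|E_x(v)|\le Ce^{-\sqrt m|v|},\qquad\int v^jE_x(v)\dif v=0\quad(j<m),\qquad x\in\Omega .
\end{equation}
The kernel is as follows. If $x\in K$, draw $v$ from $\kappa_x+E_x$ and return $x+\delta v$. Otherwise return $x$.

\emph{Step 4: the error.} By \eqref{density} and the bound on $\|\kappa_x\|_1$, the values $x\notin K$ contribute at most $Ce^{-ca}$. By Step 1, the remaining error has density
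\[
y\longmapsto\int1_K(y-\delta v)F(y-\delta v,v)\dif v,\qquad F(x,v)=p_k(x)E_x(v).
\]
Put $v_*=\sqrt m\,\ep^{-1/4}$ and $\varrho=\sqrt{m/a}\le\ep^{3/2}$, so that $\delta v_*=\ep^{1/4}\varrho$. The part $|v|>v_*$ has $L^1$ norm at most $Ce^{-m\ep^{-1/4}}$. In the part $|v|\le v_*$, the values $y\notin[2k_1/3,3k_2/2]$ contribute at most $Ce^{-ca}$.

For the other $y$, the disc $|x-y|\le\varrho$ lies in $\Omega$. On it $\re((x-k)^2/x)\ge-C\varrho^2$, so
\[
|F(x,v)|\le\sqrt a\,C^me^{-\sqrt m|v|}.
\]
Expand $F(\cdot,v)$ at $y$ to order $m-1$, and evaluate at $y-\delta v$. By Cauchy's estimate, the remainder contributes at most $\sqrt a\,C^m\ep^{m/4}$ over $|v|\le v_*$. By \eqref{error}, each term of the Taylor polynomial has integral zero over $v\in\R$. Its integral over $|v|\le v_*$ is therefore at most
\[
\sqrt a\,C^m\int_{|v|>v_*}\Bigl(\frac{\delta|v|}\varrho\Bigr)^je^{-\sqrt m|v|}\dif v
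\le\sqrt a\,C^m\int_{|v|>v_*}e^{-(1-\sqrt\ep)\sqrt m|v|}\dif v
\]
in absolute value. The total error is thus at most $\sqrt a\,C^m\ep^{m/4}+Ce^{-ca}$. Since $a=n\ep^{-3}$, this is at most $\ep^{cn}$ for small $\ep_0$ and large $n_0$.
\end{proof}

\begin{proof}[Proof of formula \eqref{upper}]
First let $T\ep^3\ge C_1$, with $C_1$ large. Apply \eqref{unknownk} with $a=(1-\ep/4)T/2$. Then apply Proposition \ref{kernel} with $\ep'$ defined by $1+\ep'=(1+\ep)(1-\ep/4)$, so that $\ep/2\le\ep'\le\ep$. The distance of the resulting estimator from $\cN(k,2(1+\ep)k/T)$ is at most
\[
e^{-c\ep^2T}+\ep^{cT\ep^3}\le e^{-c\lambda_T(\ep)} .
\]
Here we used that $\ep^3\log(1/\ep)$ is increasing, so $T\ep^3\log(1/\ep)\ge\frac13\log T$.

If $T\ep^3<C_1$, use the estimator built for $(C_1/T)^{1/3}$. The change of Normal variance costs $O(T^{-1/3})$ in total variation. Since $\lambda_T(\ep)\le C\log T$ in this range, \eqref{upper} follows.
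\end{proof}

\section{Berry-Ess\'een lower bounds}\label{seclower}

We first treat the passage time $\tau$ of Lemma \ref{passage}. An estimator that is too close to Normal would force an exponential tilt of a certain random variable to have negative variance.

\begin{proposition}\label{obstruction}
Let $0\le\ep'\le\ep\le\ep_0$ and $ak_1\ep^3\ge1$. Every randomized function $\tilde k$ of $\tau$ satisfies
\[
\Delta:=\sup_{k\in[k_1,k_2]}\dK\bigl(\tilde k,\ \cN(k,(1+\ep')k/a)\bigr)\ge\ep^{Ca\ep^3}.
\]
\end{proposition}

\begin{proof}
Let $k_0$ be the midpoint of $[k_1,k_2]$. After the scaling $(a,k,\tau)\mapsto(ak_0,k/k_0,k_0^2\tau)$ we may assume $k_0=1$. Put $n=a\ep^3\ge1$ and $m=2\lceil C_2n\rceil$. The constant $C_2$ is fixed at the end, and $\ep_0$ is small in terms of it. Suppose that
\[
\Delta\le\ep^{Dm}=:e^{-b^2}.
\]
We derive a contradiction for large $D$.

\emph{Step 1: the joint Laplace transform.} Let $\zeta=(a-\tau)/\sqrt a$, and let $\chi$ be the point of $[-b,b]$ nearest to $\sqrt a(\tilde k-1)$. Put
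\[
k(\theta)=\sqrt{1+2\theta/\sqrt a},\qquad h(\theta)=\sqrt a\,(k(\theta)-1).
\]
The likelihood ratio of $k(\theta)$ against $k=1$ is $e^{\theta\zeta-h^2/2}$. Hence $\E_1e^{\theta\zeta+s\chi}=e^{h^2/2}\E_{k(\theta)}e^{s\chi}$. Define
\[
\Lambda(\theta,s)=\tfrac12h^2+sh+\tfrac12(1+\ep')k(\theta)s^2,\qquad
F(\theta,s)=\E_1e^{\theta\zeta+s\chi}-e^{\Lambda(\theta,s)} .
\]
Let $\theta,s$ be real with $|\theta|,|s|\le2\sqrt m$. Then $k(\theta)\in[k_1,k_2]$ and $|h|\le C\sqrt m$. Let $N$ have law $\cN(h,(1+\ep')k(\theta))$, whose variance is at most $2$. Integration by parts gives
\[
|F(\theta,s)|\le e^{h^2/2}\bigl(\Delta e^{|s|b}+\E[e^{|sN|};|N|>b]\bigr)\le e^{Cm-b^2/8}.
\]
On the complex bidisc of radius $2\sqrt m$, the function $F$ is holomorphic. Taking real parts in the expectation shows that $|F|\le e^{Cm}$ there. The two-constants theorem, applied once in each variable, gives $|F|\le e^{Cm-cb^2}$ on the bidisc of radius $\sqrt m$.

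Put $U=\chi-\zeta$, $M(z)=\E_1e^{zU}$ and $L(z)=\Lambda(-z,z)$. We have shown that
\begin{equation}\label{close}
|M(z)-e^{L(z)}|\le C^m\ep^{cDm},\qquad|z|\le\sqrt m .
\end{equation}

\emph{Step 2: $L$ is not convex.} For $|z|\le\sqrt a/4$,
\begin{align*}
L(z)&=\tfrac12\bigl(z+h(-z)\bigr)^2+\tfrac12\bigl((1+\ep')k(-z)-1\bigr)z^2\\
&=\frac{\ep'z^2}2-\frac{(1+\ep')z^3}{2\sqrt a}+O\Bigl(\frac{|z|^4}a\Bigr).
\end{align*}
Let $z_0=\ep\sqrt a$, so that $z_0^2=n/\ep$. With an absolute constant $C_1$,
\begin{equation}\label{concave}
\sup_{|z|\le4z_0}|L(z)|\le C_1n,\qquad
L''(z_0)=\ep'-3(1+\ep')\ep+O(\ep^2)\le-\ep .
\end{equation}
Also $u=L'(z_0)$ satisfies $|u|\le Cn/z_0$.

\emph{Step 3: a nonnegative polynomial with negative mean.} Let $M_j$ be the Taylor polynomial of $M$ of degree $j$, where $m-2\le j\le m$. By \eqref{close} and Cauchy's estimate, on $|z|\le2z_0$ it differs from the corresponding polynomial of $e^L$ by at most
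\[
(m+1)C^m\ep^{cDm}(2/\sqrt\ep)^m .
\]
This is at most $2^{-m}$ for large $D$. Bounding the Taylor remainder of $e^L$ by \eqref{concave}, we obtain
\begin{equation}\label{poly}
|M_j(z)-e^{L(z)}|\le Ce^{C_1n}2^{-m},\qquad|z|\le2z_0 .
\end{equation}

Since $m-2$ is even, $\sum_{i\le m-2}y^i/i!$ is positive for every real $y$. Therefore
\[
0\le\E_1\Bigl[(U-u)^2\sum_{i\le m-2}\frac{(z_0U)^i}{i!}\Bigr]
=M_m''(z_0)-2uM_{m-1}'(z_0)+u^2M_{m-2}(z_0).
\]
If each $M_j$ is replaced by $e^L$, the right side becomes $L''(z_0)e^{L(z_0)}\le-\ep e^{-C_1n}$. By \eqref{poly} and Cauchy's estimate, this replacement changes it by at most
\[
C(n/z_0)^2e^{C_1n}2^{-m}=Cn\ep\,e^{C_1n}2^{-m}.
\]
For a large absolute constant $C_2$, this is less than $\ep e^{-C_1n}$, a contradiction.
\end{proof}

\begin{proof}[Proof of formula \eqref{lower}]
Let $G=B^\beta$ and $\mu=0$. Put
\[
\bar\ep=\ep\vee\bigl(2/(k_1T)\bigr)^{1/3},\qquad a=(1+\bar\ep)T/2 .
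\]
Under $\Pro_k$, continue $Y$ after time $T$ as a Brownian motion with drift $k$. Let $T_a$ be the first time at which the continued process reaches $a$, and put $\tau=\langle Y\rangle_{T_a}$. Then $\tau$ has exactly the law in Lemma \ref{passage}.

A Brownian motion with drift $k$ ever falls $y$ below its starting point with probability $e^{-2ky}$. With Lemma \ref{structure}(ii), this gives
\begin{equation}\label{early}
\Pro_k(T_a\le T)\le\Pro_k(Y_T\ge a-\bar\ep T/4)+e^{-k\bar\ep T/2}\le Ce^{-c\bar\ep T}.
\end{equation}

Let $\tilde k$ be any estimator, and include its auxiliary variable in $\cF_0$. On $\cF_{T_a}$, the likelihood ratio of $k$ against $k_1$ is
\[
\exp\bigl((k-k_1)a-(k^2-k_1^2)\tau/2\bigr),
\]
so $\tau$ is sufficient. The variable $\tilde k1_{T_a>T}$ is $\cF_{T_a}$-measurable. Hence its law is that of a randomized function of $\tau$, the same function for all $k$.

Define $\ep'$ by $1+\ep'=(1+\ep)(1+\bar\ep)$. Then $\ep'\le3\bar\ep$ and $(1+\ep')k/a=2(1+\ep)k/T$. By Proposition \ref{obstruction}, applied with $3\bar\ep$, and by \eqref{early}, the left side of \eqref{lower} is at least
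\[
\exp\bigl(-CT\bar\ep^{\,3}\log(1/\bar\ep)\bigr)-Ce^{-c\bar\ep T}.
\]
For small $\ep_0$ and large $T$, the second term is at most half of the first. Finally $T\bar\ep^{\,3}\log(1/\bar\ep)\le C\lambda_T(\ep)$, which proves \eqref{lower}.
\end{proof}

\end{document}
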